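# Local Steps Can Save Gradients in Federated Learning with Partial Model Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial model personalization trains a shared variable together with one personal variable per client. Existing nonconvex guarantees control the mean square of the personal gradients, and local steps serve only to save communication. This paper asks whether local steps can also save gradient evaluations. They can, once clients are sampled and every personal model must be $\epsilon$-stationary. In a large population with fixed problem constants, the optimal number of stochastic gradients per client is $\tilde\Theta(\epsilon^{-5})$ if the number of local steps stays a logarithmic factor below $\epsilon^{-4}$. It drops to $\tilde\Theta(\epsilon^{-4})$ if that number may exceed $\epsilon^{-4}$ by a polylogarithmic factor. Below the threshold we determine the complexity for every moment of the personal gradients from the second on. Moments up to the fourth have the same exponent, and all higher ones cost more. Two new algorithms attain these bounds, and the lower bounds hold for all randomized algorithms with unlimited communication.

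**Key words.** federated learning, non-convex optimization, local steps, oracle complexity

**AMS subject classifications.** 68Q25, 90C15, 90C26

## 1. Introduction

In federated learning (FL), a server trains a model with $n$ clients, only a few of which are available at a time [9]. When their data differ, it is common to share part of the model and let each client keep the rest. This gives the partial model personalization problem

$$
\min_{u,\mathbf v}\ f(u,\mathbf v):=\frac1n\sum_{i=1}^n f_i(u,v_i),\qquad f_i(u,v_i)=\mathbb E\,F_i(u,v_i;\xi). \tag{1.1}
$$

Here $u$ is shared and $\mathbf v=(v_1,\dots,v_n)$ collects the personal variables. We measure the personal gradients by

$$
\mathcal G_p:=\Big(\frac1n\sum_{i=1}^n\|\nabla_vf_i(u,v_i)\|^p\Big)^{1/p},\qquad \mathcal G_\infty:=\max_i\|\nabla_vf_i(u,v_i)\|.
$$

Chen, Cao, Yuan and Wen [3] introduced FedAvg-P and Scaffold-P for (1.1), improving the rates of Pillutla et al. [14]. Each of $T$ rounds samples $m$ clients, and each sampled client takes $K$ local steps. With smoothness $L$, initial gap $\Delta$ and gradient variances $\sigma_u^2,\sigma_v^2$, a random iterate of Scaffold-P satisfies

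$$
\mathbb E\Big[\|\nabla_uf\|^2+\frac mn\mathcal G_2^2\Big]=O\bigg(\sqrt{\frac{L\Delta}{KT}\Big(\frac{\sigma_u^2}{m}+\frac{m\sigma_v^2}{n}\Big)}+\frac{L\Delta}{T}\max\Big\{1,\frac{n^{2/3}}m\Big\}\bigg). \tag{1.2}
$$

Two features of this bound motivate our work. First, it controls only $\mathcal G_2$, so a minority of clients may be left with poorly trained models. Second, for a fixed number $mKT$ of gradients, it is best at $K=1$.

Under full participation the second feature is to be expected, since splitting a round into $K$ rounds only adds communication. Under sampling this argument fails, because $K$ is also the length of time for which a client stays available. We therefore ask: *can local steps reduce the total number of gradients needed to serve all clients?*

### 1.1. Contributions

Let $S$ be the cost of training one personal model from scratch to accuracy $\epsilon$. Let $r\approx\min\{n,\ b^2/\epsilon^2,\ \sqrt{L\Delta}/\epsilon\}$, where $b$ bounds the gradient dissimilarity. Up to logarithms and an additive term in $\sigma_u^2$, our results are as follows.

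- **A threshold in $K$.** If $K$ is slightly below $S$, making $\|\nabla_u f\|$ and $\mathcal G_\infty$ at most $\epsilon$ takes $nrS$ gradients. If $K$ is slightly above $S$ and the population is large, $nS$ gradients suffice. Both bounds are optimal.
- **All moments.** Below the threshold, and for every $K$ under full participation, we find the optimal complexity for each $p\in[2,\infty]$. Relative to $p=2$, the noiseless term grows by the factor $r^{1-2/p}$ and the $\sigma_v^2$ term by $\max\{1,r^{1-4/p}\}$.
- **Optimal algorithms.** Gate-P attains the bounds below the threshold. Replay-P attains them above it, by rebuilding a suitable personal model within a single visit.

### 1.2. Other related work

Besides [3, 14], problem (1.1) is studied in [5], which gives optimal methods in the strongly convex case, and in [10], where clients fine-tune before each shared update. Pillutla et al. [14] observe experimentally that personalization can hurt some devices while improving the average. Fair FL addresses such concerns by changing the objective [8]. We keep the objective and strengthen the stationarity criterion.

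Local steps are known to save rounds under strong convexity [11] or Hessian similarity [13, 17]. Two queries to the same client also permit variance reduction [7, 13]. The threshold found here is polynomial in $1/\epsilon$ and persists when communication is free.

We borrow several tools. Our lower bound uses zero-chains, Bernoulli masking, soft projections and random directions [1, 2, 18], which we arrange in a two-level chain. Our gradient test uses a classical robust mean estimator [6, 12]. Replay-P draws on reconstruction of personal variables [16], lazy updates [15] and virtual full participation [14]. Its halving of intervals resembles the interval covers of adaptive online learning [4].

### 1.3. Organization

Section 2 fixes the model. Sections 3 and 4 develop Gate-P and Replay-P. Section 5 proves the lower bounds and derives the threshold. Technical lemmas are proved in Appendix A.

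## 2. Preliminaries

### 2.1. Notations and computational model

We start at the origin and fix $p\in[2,\infty]$, with $1/\infty=0$. A point is *$(\epsilon,p)$-stationary* if $\|\nabla_uf\|\le\epsilon$ and $\mathcal G_p\le\epsilon$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of $\log(2nN)$.

**Table 1.** *Notation.*

| Symbol | Definition |
|---|---|
| $N$ | $L\Delta/\epsilon^2$, assumed to be at least $1$ |
| $S(\tau)$ | $\frac{L\Delta}{\tau^2}\big(1+\frac{\sigma_v^2}{\tau^2}\big)$, the single-client cost at accuracy $\tau$ |
| $r$ | $\max\{1,\min\{n,\ b^2/\epsilon^2,\ \sqrt N\}\}$ |
| $W_p$ | $S(\epsilon)+rS(r^{1/p}\epsilon)$ |
| $U$ | $L\Delta\sigma_u^2/\epsilon^4$ |
| $\Lambda$ | $\lceil C\log(2nN)\rceil$ for a large $C$ |

An *algorithm* runs for $T$ rounds. Each round draws a uniformly random set of $m$ clients, independently of the past, and consists of $K$ local steps. In each step every sampled client $i$ obtains $\nabla F_i(u,v;\xi)$ at one point, with a fresh independent sample $\xi$.

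Queries and the output may depend on a random seed and on all earlier answers of all clients. The two algorithms we propose communicate only between rounds. Dimensions are unrestricted.

### 2.2. Assumptions

The first three assumptions are those of [3]. All four are in force throughout.

**Assumption 2.1 (Smoothness).** Both $\nabla_uf_i$ and $\nabla_vf_i$ are $L$-Lipschitz in each of $u$ and $v$.

**Assumption 2.2 (Stochastic gradient).** The estimates $\nabla_uF_i$ and $\nabla_vF_i$ are unbiased, with variances at most $\sigma_u^2$ and $\sigma_v^2$.

**Assumption 2.3 (Gradient dissimilarity).** For all $(u,\mathbf v)$, we have $\frac1n\sum_i\|\nabla_uf_i(u,v_i)-\nabla_uf(u,\mathbf v)\|^2\le b^2$. We allow $b=\infty$.

**Assumption 2.4 (Gaps).** We have $f(0,0)-\inf f\le\Delta$. Moreover, $f_i(u,0)-\inf_vf_i(u,v)\le\Delta$ for all $i$ and $u$.

The second condition in Assumption 2.4 excludes the trivial obstruction of one client starting with gap $n\Delta$. Both conditions hold for a loss in $[0,\Delta]$ plus separate nonnegative regularizers on $u$ and $v$ that vanish at the origin.

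### 2.3. A gradient test

Let $g$ be the gradient at $y$ of a function with $L$-Lipschitz gradient. A *test at level $\tau$* computes an estimate $\hat g$ of $g$. If $\|\hat g\|\le3\tau/4$, the test *passes*. Otherwise it *moves* $y$ to $y-\frac{\tau}{2L}\hat g/\|\hat g\|$. The test is *accurate* if $\|\hat g-g\|\le\tau/4$.

**Lemma 2.5 (Gradient test).** *Given $\Lambda\lceil1+1152\sigma^2/\tau^2\rceil$ independent unbiased estimates of variance at most $\sigma^2$, a test can be made accurate with probability at least $1-e^{-\Lambda/4}$. If an accurate test passes, then $\|g\|\le\tau$. If it moves, then $\|g\|>\tau/2$ and the function falls by at least $\tau^2/(8L)$.*

We write $B(\tau)$ for this number of estimates when $\sigma=\sigma_v$.

## 3. Gate-P Algorithm

This section gives an algorithm that works for every $K$, $m$ and $p$.

### 3.1. Algorithm development

Gate-P moves a personal variable only when a test shows that its gradient is large. The tolerance is relaxed as fewer clients remain unfinished. The last few clients are set aside and retrained at the end.

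Let $J=\lceil\log_2(256r)\rceil$. For $0\le j\le J$, put

$$
\tau_j=\epsilon\Big(\frac{2^j}{2J+1}\Big)^{1/p},\qquad \mu_j=\big\lceil2^j\epsilon^2/\tau_j^2\big\rceil .
$$

A test of $v_i$ is applied to $f_i(u,\cdot)$. A test of $u$ is applied to $f(\cdot,\mathbf v)$, using averages over all clients, which have variance at most $\sigma_u^2/n$.

Let $Q$ be the larger of $\max_j\mu_jB(\tau_j)$ and the per-client cost of testing $u$ at level $\epsilon/8$. A *sweep* consists of $\lceil\frac nm(2\lceil Q/K\rceil+8\Lambda)\rceil$ rounds. By Chernoff's bound, a given client gets fewer than $Q$ calls in a sweep with probability at most $e^{-\Lambda}$. Each test of $u$ takes one sweep.

**Algorithm 1 (Gate-P).** Start at the origin and repeat the following epoch.

1. Set $\mathcal I\leftarrow[n]$.
2. For $j=1,\dots,J$, perform sweeps while $|\mathcal I|>2^{-j}n$. In each sweep, every $i\in\mathcal I$ tests $v_i$ up to $\mu_j$ times at level $\tau_j$, and leaves $\mathcal I$ as soon as a test passes.
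3. Test $u$ at level $\epsilon/8$. If it moves, start a new epoch.
4. Reset $v_i\leftarrow0$ for $i\in\mathcal I$ and test $u$ at level $3\epsilon/4$. If it moves, start a new epoch.
5. Every $i\in\mathcal I$ tests $v_i$ at level $\tau_0$, up to $\mu_0$ times per sweep, until a test passes. Output $(u,\mathbf v)$.

### 3.2. Convergence analysis

#### 3.2.1. Supporting lemma

The quantity $r$ determines how small a group must be for its retraining to leave the shared gradient nearly unchanged.

**Lemma 3.1 (Bounding the influence of a minority).** *Let $|\mathcal I|\le n/(256r)$, and obtain $\mathbf v^\circ$ from $\mathbf v$ by setting $v_i=0$ for $i\in\mathcal I$. If $f(u,\mathbf v)\le f(u,\mathbf v^\circ)$, then*

$$
\|\nabla_uf(u,\mathbf v)-\nabla_uf(u,\mathbf v^\circ)\|\le\epsilon/4 .
$$

*Proof.* Put $\delta=1/(256r)$. By the definition of $r$, one of three cases applies. If $r\ge n$, then $\mathcal I$ is empty.

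Suppose $r\ge b^2/\epsilon^2$. Let $g_i=\nabla_uf_i(u,v_i)$, let $g$ be their mean, and let $\bar g$ be their mean outside $\mathcal I$. By Cauchy–Schwarz,

$$
(n-|\mathcal I|)\|\bar g-g\|=\Big\|\sum_{i\in\mathcal I}(g_i-g)\Big\|\le nb\sqrt\delta .
$$

Thus $\|\bar g-g\|\le2b\sqrt\delta\le\epsilon/8$. The same holds for $\mathbf v^\circ$, with the same $\bar g$.

Suppose $r\ge\sqrt N$. The function $P=f(\cdot,\mathbf v)-f(\cdot,\mathbf v^\circ)$ has a $2\delta L$-Lipschitz gradient, and $P\ge-\delta\Delta$ by Assumption 2.4. Since $P(u)\le0$,

$$
\|\nabla P(u)\|^2\le4\delta L\,(P(u)-\inf P)\le4\delta^2L\Delta\le(\epsilon/128)^2. \qquad\square
$$

#### 3.2.2. Convergence rate

**Theorem 3.2 (Convergence for any number of local steps).** *With probability at least $9/10$, Gate-P outputs an $(\epsilon,p)$-stationary point within*

$$
T=\tilde O\Big(\frac{nN}{m}+\frac{nW_p+U}{mK}\Big)
$$

*rounds. In particular, $mKT=\tilde O(nW_p+U)$ whenever $K\le W_p/N$, which includes $K=1$.*

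*Proof.* Assume first that all tests are accurate and that every client gets $Q$ calls in each sweep.

*Number of sweeps.* Suppose $u$ moves in line 4. The shared gradient had norm at most $\epsilon/8$ before the reset and more than $3\epsilon/8$ after it. By Lemma 3.1, the reset lowered $f$. Hence $f$ never increases before the final reset.

Every epoch except the last lowers $f$ by at least $\epsilon^2/(512L)$, so there are at most $512N+1$ epochs. A level-$j$ sweep that ends with $|\mathcal I|>2^{-j}n$ lowers $f$ by at least $2^{-j}\mu_j\tau_j^2/(8L)\ge\epsilon^2/(8L)$. There are at most $8N$ such sweeps. Lines 2–4 use at most $J+2$ other sweeps per epoch.

In line 5, Assumption 2.4 allows each client at most $8L\Delta/\tau_0^2\le8N\mu_0$ moves. The total is therefore $O(JN)$ sweeps.

*Stationarity.* Line 5 does not increase $f$. Applying Lemma 3.1 to the output gives $\|\nabla_uf\|\le3\epsilon/4+\epsilon/4$.

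In the last epoch $u$ does not change, and at most $2^{1-j}n$ clients pass at level $j$. For finite $p$,

$$
\mathcal G_p^p\le\tau_0^p+\sum_{j=1}^J2^{1-j}\tau_j^p=\epsilon^p .
$$

For $p=\infty$, every $\tau_j$ equals $\epsilon$.

*Cost.* Since $2^j\epsilon^2/\tau_j^2\ge1$,

$$
N\mu_jB(\tau_j)\le C\Lambda\,2^jS(\tau_j)\le C\Lambda(2J+1)^2\,2^jS(2^{j/p}\epsilon).
$$

The function $j\mapsto2^jS(2^{j/p}\epsilon)$ is convex, so its maximum is at $0$ or $J$. As $r\le2^J\le512r$, this maximum is $O(W_p)$. Therefore $NQ=\tilde O(W_p+U/n)$. Multiplying the number of sweeps by their length gives the bound on $T$.

The first $O(JN)$ sweeps contain a number of tests polynomial in $n$ and $N$. A union bound justifies the initial assumption with probability at least $9/10$. $\square$

## 4. Replay-P Algorithm

For $p=\infty$, Gate-P spends about $rS(\epsilon)$ gradients per client. This section removes the factor $r$ when visits are long. We assume $b<\infty$.

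### 4.1. Algorithm development

We want a sampled client to construct its personal model within one visit, so that the server need not wait for anyone else.

Retraining from zero is cheap, but it may lose $\Delta$ in objective value, whereas a server move gains only about $\epsilon^2/L$. Following the whole history $u^0,\dots,u^t$ preserves descent, but it may take too many moves, because changes in $u$ can repeatedly raise $f_i$. Replay-P follows the history until the accumulated descent pays for two restarts. It uses the second restart to halve the remaining horizon.

Let $H=\lfloor16N\rfloor+1$. The *run* of client $i$ from time $s$ starts at $v=0$. For $t=s,\dots,H-1$ in turn, it applies level-$\epsilon$ tests to $f_i(u^t,\cdot)$ until one passes, and records the current point as $V_i(s,t)$. The run is halted on making its $H$th move in total. The index $t$ at which this happens is its *expiry time* $e_i(s)$, which is $\infty$ if there is none.

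**Procedure Rebuild$(i,t)$.**

1. Set $[s,e)\leftarrow[0,H)$, an interval of integers.
2. While $e_i(s)\le t$, cut $[e_i(s),e)$ in half, giving any extra point to the left part. Replace $[s,e)$ by the part containing $t$.
3. Return $v_i^t:=V_i(s,t)$.

The procedure evaluates runs only up to time $t$, so it needs only $u^0,\dots,u^t$. A client stores the parts of runs it has computed and reuses them at later visits.

**Algorithm 2 (Replay-P).** Set $u^0=0$. For $t=0,\dots,H-1$:

1. Test $u^t$ at level $\epsilon$ on $f(\cdot,\mathbf v^t)$, obtaining one estimate per round. In each round, every sampled client runs Rebuild$(i,t)$ and computes $\lfloor K/2\rfloor$ stochastic $u$-gradients at $(u^t,v_i^t)$. The estimate is the average of all these gradients.
2. If the test moves, call the new point $u^{t+1}$. If it passes, use $\lceil\Lambda n/m\rceil$ more rounds to let every client compute $v_i^t$, output $(u^t,\mathbf v^t)$, and stop.

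### 4.2. Convergence analysis

We regard all runs of all clients as evaluated virtually, up to time $t$, as soon as $u^t$ is known. Each call has its own sample, indexed by client, start time, current time and position. The algorithm reads each sample at most once, so postponing its evaluation does not change the law of the process.

#### 4.2.1. Supporting lemmas

Both lemmas assume that the tests in the runs are accurate.

**Lemma 4.1 (Bounding the work per visit).** *Rebuild$(i,t)$ uses at most $2H(1+\log_2H)$ tests, and $\|\nabla_vf_i(u^t,v_i^t)\|\le\epsilon$.*

*Proof.* By Assumption 2.4, a run makes at most $8N<H$ moves at its start time. Thus $e_i(s)>s$, and each pass through line 2 replaces an interval of length $l$ by one of length at most $\lfloor l/2\rfloor$. At most $1+\log_2H$ runs are used, each with at most $H$ moves and $H$ passes. The returned point has passed a test at $u^t$. $\square$

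Next we show that all restarts together cost at most $\Delta$.

**Lemma 4.2 (Bounding the loss from restarts).** *Suppose $u^0,\dots,u^H$ have been generated, and let $D_i^t=f_i(u^{t+1},v_i^t)-f_i(u^t,v_i^t)$. Then*

$$
\sum_{t=0}^{H-1}D_i^t\ge f_i(u^H,0)-f_i(u^0,0)-\Delta .
$$

*Proof.* The intervals visited by Rebuild, over all $t$, form a tree with root $[0,H)$. Call a node $[s,e)$ *expired* if $e_i(s)<e$. An expired node has one or two children, and every other node is a leaf.

Put $e'=\min\{e_i(s),e\}$. The segments $[s,e')$ of all nodes partition $[0,H)$, and $v_i^t=V_i(s,t)$ on each segment.

For an expired node, let $\tilde v$ be the point at which its run is halted. For a leaf, let $\tilde v=v_i^{e'-1}$. Follow the run from $(u^s,0)$ to $(u^{e'},\tilde v)$. The changes in $u$ alter $f_i$ by $\sum_{s\le t<e'}D_i^t$, and each move lowers $f_i$ by at least $\epsilon^2/(8L)$.

An expired run makes $H$ moves, which lower $f_i$ by at least $2\Delta$. Also, $f_i(u^{e'},\tilde v)\ge f_i(u^{e'},0)-\Delta$. Hence

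$$
\sum_{s\le t<e'}D_i^t\ge f_i(u^{e'},0)-f_i(u^s,0)+\begin{cases}\Delta&\text{for an expired node},\\-\Delta&\text{for a leaf}.\end{cases}
$$

The number of leaves exceeds the number of expired nodes by at most one. Summing over the tree proves the claim. $\square$

#### 4.2.2. Convergence rate

Define $K^+=\lceil4H(1+\log_2H)B(\epsilon)\rceil=O\big(S(\epsilon)\log^2(2nN)\big)$.

**Theorem 4.3 (Convergence with long visits).** *Let $K\ge K^+$. With probability at least $9/10$, Replay-P outputs an $(\epsilon,\infty)$-stationary point within*

$$
T=\tilde O\Big(\frac nm+N+\frac{Nb^2}{m\epsilon^2}+\frac U{mK}\Big)
$$

*rounds. If $K=K^+$ and $n\ge N(m+b^2/\epsilon^2)$, then $mKT=\tilde O(nS(\epsilon)+U)$.*

*Proof.* Suppose the tests in the runs are accurate up to time $t$. By Lemma 4.1, rebuilding takes at most half a visit.

Conditionally on the virtual history, the server's estimates at time $t$ are independent and unbiased for $\nabla_uf(u^t,\mathbf v^t)$. Their variance is at most $(b^2+3\sigma_u^2/K)/m$. By Lemma 2.5, a server test takes

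$$
O\Big(\Lambda\Big(1+\frac{b^2}{m\epsilon^2}+\frac{\sigma_u^2}{mK\epsilon^2}\Big)\Big)
$$

rounds. There are at most $2nH^2+H$ real or virtual tests, and the final rounds miss a given client with probability at most $e^{-\Lambda}$. With probability at least $9/10$, all tests are accurate and no client is missed.

On this event, suppose all $H$ server tests move. Lemmas 2.5 and 4.2 give

$$
-\frac{H\epsilon^2}{8L}\ge\frac1n\sum_{i,t}D_i^t\ge f(u^H,0)-f(0,0)-\Delta\ge-2\Delta,
$$

which contradicts $H>16N$. So some server test passes, and then $\|\nabla_uf\|\le\epsilon$. Lemma 4.1 gives $\mathcal G_\infty\le\epsilon$. $\square$

## 5. Lower Bounds

In our hard instance, about $n/r$ clients face about $r$ successive personal problems, each with gap of order $\Delta$. The next problem is invisible until one of these clients has made substantial progress on the current one. With short visits, no client receives much more than its average share of calls, so every stage is slow.

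### 5.1. Construction

Fix three smooth functions on $\mathbb R$:

- $\psi$ takes values in $[0,1]$, with $\psi(t)=0$ for $|t|\le1/2$ and $\psi(t)=1$ for $|t|\ge1$;
- $\omega$ is odd and nondecreasing, vanishes on $[0,1/4]$, has $\omega'\ge1$ on $[1/2,1]$, and is constant on $[2,\infty)$;
- $\phi$ has compact support, with $\phi(t)=t$ for $|t|\le1$.

For a vector $x$ of any length, define the gates $a_s(x)=(1-\psi(x_s))\prod_{j<s}\psi(x_j)$.

**Lemma 5.1 (Bounding gated sums).** *Let the functions $g_s(x,y)$ have values, gradients and Hessians bounded in norm by $G_0$, $G_1$ and $G_2$. Then $\sum_sa_s(x)g_s(x,y)$ has the corresponding bounds $G_0$, $CG_0+G_1$ and $C(G_0+G_1)+G_2$.*

**Inner chain.** Let $z\in\mathbb R^\ell$, $\xi\sim\mathrm{Bernoulli}(q)$ and $0<\alpha\le1/4$. Define

$$
h(z)=-\sum_j\omega(z_j)-\kappa\sum_ja_j(z)\phi(z_j),\qquad \nu(z)=\sum_ja_j(z)\,\alpha\phi(z_j/\alpha),
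$$

and put $h(z;\xi)=h(z)-\kappa(\xi/q-1)\nu(z)$. By Lemma 5.1,

$$
|h|\le C\ell,\qquad \|\nabla h\|_\infty,\ \|\nabla^2h\|,\ \|\nabla\nu\|\le C,\qquad|\nu|\le C\alpha .
$$

For a small absolute constant $\kappa\in(0,1]$, the chain has two properties.

**(H1)** If $j$ is the first index with $|z_j|<1$, then $\partial_jh(z)\le-\kappa$. Indeed, this derivative equals $-\omega'(z_j)-\kappa$ if $|z_j|<1/2$, and is at most $-1+C\kappa$ otherwise.

**(H2)** If $|z_l|<\alpha$ for all $l>j$, then $\partial_lh(z;\xi)=0$ for all $l>j+\xi$. Indeed, near such a point the coordinates after $j$ enter only through $-\kappa(\xi/q)z_{j+1}\prod_{l\le j}\psi(z_l)$.

**Outer chain.** Let $\chi(z)=\psi(\ell^{-1}\sum_j\psi(z_j))$, so that $\|\nabla\chi\|_\infty,\|\nabla^2\chi\|\le C/\ell$. For $x\in\mathbb R^M$ and $Z=(z_1,\dots,z_M)\in(\mathbb R^\ell)^M$, define

$$
\Psi(x,Z;\xi)=\sum_{s=1}^Ma_s(x)\Big[\frac{h(z_s;\xi)}\ell-\kappa'\chi(z_s)\phi(x_s)\Big],\qquad\Phi(x)=-C_1\sum_{s=1}^M\omega(x_s).
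$$

Write $\Psi(x,Z)$ for the mean over $\xi$. Choose the absolute constant $\kappa'\in(0,1]$ so that $\kappa'\|\nabla\chi\|_\infty\le\kappa/(2\ell)$.

By Lemma 5.1, $\Psi$ has value, gradient and Hessian bounded by $C$ in the variables $(x,Z/\sqrt\ell)$. Each partial derivative in $Z$ is at most $C/\ell$ in absolute value. Choose the absolute constant $C_1\ge1+\sup\|\nabla_x\Psi\|$.

**Embedding.** Let $\zeta$ be smooth and nondecreasing, with $\zeta(t)=t$ on $[0,2]$ and $\zeta=3$ on $[4,\infty)$. For a unit vector $w\in\mathbb R^d$, put

$$
\pi_w(y)=\langle w,y\rangle\frac{\zeta(\|y\|)}{\|y\|},\qquad\varrho(y)=\tfrac12(\|y\|-4)_+^2,
$$

with $\pi_w(0)=0$. The first two derivatives of $\pi_w$ are bounded by $C$, and $\nabla\varrho$ is $1$-Lipschitz. We replace each scalar coordinate by $\pi_w(y)$, with its own block $y\in\mathbb R^d$ and its own independent, uniformly random *direction* $w$.

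### 5.2. Supporting lemmas

**Lemma 5.2 (Large partial derivatives).** *Let $s$ be the first index with $|x_s|<1$, and let $Z^1,\dots,Z^k$ be arbitrary. At least one of the following holds:*

1. *$\partial_{x_s}\big[\Phi(x)+\frac1k\sum_i\Psi(x,Z^i)\big]\le-\kappa'/2$;*
2. *for at least $k/2$ indices $i$, there is a $j$ with $|z^i_{s,j}|<1$ and $\partial_{z_{s,j}}\Psi(x,Z^i)\le-\kappa/(2\ell)$.*

*Proof.* If $|x_s|\ge1/2$, the choice of $C_1$ gives the first alternative.

Otherwise $a_s=1$ and all other gates vanish, and this persists under small changes of $x_s$. The derivative in the first alternative is then at most $-\frac{\kappa'}k\sum_i\chi(z_s^i)$. If that alternative fails, more than half of the indices have $\chi(z^i_s)<1$. Each such $z_s^i$ has a coordinate of absolute value below $1$. Now apply (H1) and the choice of $\kappa'$. $\square$

**Lemma 5.3 (Embedding preserves large gradients).** *If $|\pi_w(y)|<1$ and $\beta\in\mathbb R$, then $\|\beta\nabla\pi_w(y)+\nabla\varrho(y)\|\ge\min\{|\beta|/3,1\}$.*

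For the last lemma, consider sample functions that depend on the directions only through the scalar coordinates $\pi_w(y)$. Fix the sampled client sets, all Bernoulli variables and the algorithm's seed, and list the calls in order.

A *release schedule*, determined by these data, releases each direction with some answer, between two calls, or never. A coordinate is *hidden* until its direction is released.

**Lemma 5.4 (Hidden directions).** *Suppose every call has the following property. If all coordinates hidden before the call have absolute value below $\alpha$ at the query, then the sample function has zero partial derivative in every coordinate still hidden after the call.*

*Then, for large enough $d$, with probability at least $15/16$ over the directions, all coordinates hidden at the end have absolute value below $\alpha$ at the output. The required $d$ depends only on $mKT$, $\alpha$ and the number of directions.*

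### 5.3. Complexity bounds

**Theorem 5.5 (Lower bounds).** *There are absolute constants $c,C$ with the following property. Suppose $\sqrt N\ge C\log(2n)$, and either $\sigma_u>0$ or $\sigma_v=0$. Consider an algorithm that outputs an $(\epsilon,p)$-stationary point with probability at least $1/2$ on every instance satisfying Assumptions 2.1–2.4.*

*(a) For every $K$, we have $mKT\ge c\,(nS(\epsilon)+U)$.*

*(b) If $m=n$ or $K\le K_p^-:=cS(r^{1/p}\epsilon)/\log(2n)$, then $mKT\ge c\,nrS(r^{1/p}\epsilon)$.*

*Proof.* We begin with (b). Put $\tau=r^{1/p}\epsilon$, so that $L\Delta/\tau^2\ge N/r\ge\sqrt N$. In particular, $K_p^-\ge1$ for large $C$. If $m=n$, we may regard every local step as a round. So we assume $K\le K_p^-$.

*The instance.* Choose a small $c_1$, then a large $C_2$ and small $c_2,c_3$. If $r<C_2+1$, then (b) follows from (a). Otherwise set

$$
\Delta_0=c_1\Delta,\quad k=\Big\lceil\frac{C_2n}r\Big\rceil,\quad\delta=\frac kn,\quad M=\Big\lfloor\frac1\delta\Big\rfloor,\quad\ell=\Big\lfloor\frac{c_2L\Delta}{\tau^2}\Big\rfloor,\quad\frac1q=1+\frac{c_3\sigma_v^2}{\tau^2}.
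$$

Then $C_2/r\le\delta\le(C_2+1)/r\le1$. Also $M=\Theta(r)$ and $\ell/q=\Theta(S(\tau))$.

Write $u=\lambda_u\tilde u$ and $v=\lambda_v\tilde v$, where

$$
\lambda_u=\frac{\kappa'\Delta_0\delta}{12\epsilon},\qquad\lambda_v=\frac{\kappa\Delta_0}{12\ell\tau}.
$$

With $x_s=\pi_{w_s}(\tilde u_s)$ and $z^i_{s,j}=\pi_{w_{i,s,j}}(\tilde v_{s,j})$, define

$$
F_i=\Delta_0\delta\Big[\Phi(x)+\sum_s\varrho(\tilde u_s)\Big]+\mathbf 1_{\{i\le k\}}\Delta_0\Big[\Psi(x,Z^i;\xi)+\frac1\ell\sum_{s,j}\varrho(\tilde v_{s,j})\Big].
$$

*The assumptions.*

- **Gaps.** We have $\delta|\Phi|,|\Psi|\le C$, and $\varrho\ge0=\varrho(0)$. Assumption 2.4 holds for small $c_1$.
- **Smoothness.** By the chain rule and the bounds on $\Psi$ and its partial derivatives, $f_i/\Delta_0$ has a $C$-Lipschitz gradient in $(\tilde u,\tilde v/\sqrt\ell)$. In $(u,v)$, the gradient of $f_i$ therefore has Lipschitz constant $C\max\{\epsilon^2/(\Delta_0\delta^2),\ \ell\tau^2/\Delta_0\}$. This is at most $L$, by $r\le\sqrt N$ and the choice of $C_2,c_2$.
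- **Dissimilarity.** The first bracket is common to all clients. The dissimilarity is thus at most $C\delta(\Delta_0/\lambda_u)^2\le C\epsilon^2/\delta$. This is at most $b^2$, since $r\le b^2/\epsilon^2$ and $C_2$ is large.
- **Noise.** The variance in $v$ is at most $C\tau^2(1-q)/q\le\sigma_v^2$. The variance in $u$ is at most $C(\Delta_0\alpha/(\ell\lambda_u))^2(1-q)/q$, which is at most $\sigma_u^2$ for small $\alpha$.

*No point with $|x_M|<1$ is stationary.* At such a point, Lemmas 5.2 and 5.3 give one of two conclusions. Either

$$
\|\nabla_uf\|\ge\frac{\Delta_0\delta\kappa'}{6\lambda_u}=2\epsilon,
$$

or at least $k/2$ clients have $\|\nabla_vf_i\|\ge\Delta_0\kappa/(6\ell\lambda_v)=2\tau$. In the second case, $\mathcal G_p\ge2\tau(\delta/2)^{1/p}>\epsilon$.

*No client advances quickly.* Put $R=\lfloor\ell n/(16mKq)\rfloor$, which is at least $1$ because $K\le K_p^-$. Suppose $T\le MR$, and divide the rounds into at most $M$ windows of $R$ rounds. Call an oracle call *successful* if $\xi=1$.

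Let $X$ count the successful calls of one client in one window, and put $\theta=\min\{1,1/(2Kq)\}$. Using $e^y\le1+2y$ on $[0,1]$ twice, we get

$$
\mathbb Ee^{\theta X}\le\Big(1+\frac mn\big(e^{2\theta Kq}-1\big)\Big)^R\le e^{4\theta RKqm/n}\le e^{\theta\ell/4}.
$$

Hence $\Pr(X\ge\ell/2)\le e^{-\theta\ell/4}$. The hypotheses on $N$ and $K$ give $\theta\ell\ge20\log(2n)$. There are at most $kM\le n$ pairs of a client $i\le k$ and a window. With probability at least $31/32$, every such pair has $X<\ell/2$. Condition on this event.

*The release schedule.* In window $s$, release $w_{i,s,j}$ with the $j$th successful call of client $i$ in that window. At the start of window $s+1$, release $w_s$ and all remaining $w_{i,s,j}$. The direction $w_M$ is never released.

Consider a query in window $s$ whose hidden coordinates are below $\alpha$ in absolute value. Near it, $\omega(x_l)=\psi(x_l)=0$ for $l\ge s$. So the gates after $s$ vanish, and $\Phi,a_1,\dots,a_s$ depend only on released coordinates.

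For $i\le k$, more than half of $z^i_s$ is hidden, so $\chi(z_s^i)$ vanishes nearby. Hidden coordinates therefore enter only through $h(z^i_s;\xi)$. Property (H2) now gives the hypothesis of Lemma 5.4.

With probability above $3/4$, the output has $|x_M|<\alpha$ and is not stationary. By averaging, the same holds for some fixed choice of directions. Hence $T>MR$, which proves (b).

*Part (a).* Use the parameters $\Delta_0,\ell,q,\lambda_v$ with $\tau=\epsilon$. Give every client the function

$$
F_i=\frac{\Delta_0}\ell\Big[h(z^i;\xi)+\sum_j\varrho(\tilde v_j)\Big],\qquad z^i_j=\pi_{w_{i,j}}(\tilde v_j).
$$

The assumptions hold as above. Release $w_{i,j}$ with the $j$th successful call of client $i$, so that Lemma 5.4 applies by (H2).

If $qmKT\le n\ell/16$, Markov's inequality gives fewer than $n\ell/2$ successful calls with probability at least $7/8$. More than half of the clients then have their last coordinate hidden. By Lemma 5.4, (H1) and Lemma 5.3, with total probability above $3/4$ all their gradients have norm at least $2\epsilon$. Then $\mathcal G_p\ge\mathcal G_2>\epsilon$. Hence $mKT\ge cnS(\epsilon)$.

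Finally, give all clients one common function of this form in the variable $u$, with $\sigma_u$ in place of $\sigma_v$. Release the $j$th direction with the $j$th successful call overall. The same argument gives $qmKT>\ell/8$, so $mKT\ge cU$. This last bound is also a case of [1]. $\square$

### 5.4. The local-step threshold

Let $\mathfrak C_p(\bar K)$ be the least value of $mKT$ among algorithms with $K\le\bar K$ that succeed in the sense of Theorem 5.5. Theorems 3.2, 4.3 and 5.5 give our main result.

**Corollary 5.6 (Optimal number of gradients).** *Under the hypotheses of Theorem 5.5,*

$$
\mathfrak C_p(\bar K)=\begin{cases}\tilde\Theta\big(nW_p+U\big)&\text{if }m=n\text{ or }\bar K\le K_p^-,\\[2pt]\tilde\Theta\big(nS(\epsilon)+U\big)&\text{if }\bar K\ge K^+\text{ and }n\ge N(m+b^2/\epsilon^2).\end{cases}
$$

*For $p=\infty$, we have $W_\infty=(1+r)S(\epsilon)$ and $K^+/K_\infty^-=O(\log^3(2nN))$.*

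**Remark 5.7 (Size of the saving).** Fix positive finite $L,\Delta,b,\sigma_u,\sigma_v$. Let $n$ be polynomial in $1/\epsilon$ and satisfy the population condition. Then $r=\Theta(1/\epsilon)$. As $\bar K$ crosses $\tilde\Theta(\epsilon^{-4})$, the cost per client for $p=\infty$ falls from $\tilde\Theta(\epsilon^{-5})$ to $\tilde\Theta(\epsilon^{-4})$. With exact gradients it falls from $\tilde\Theta(\epsilon^{-3})$ to $\tilde\Theta(\epsilon^{-2})$, at $\bar K=\tilde\Theta(\epsilon^{-2})$.

**Remark 5.8 (The fourth moment).** With the same fixed positive constants, $W_p=\Theta(\epsilon^{-4}+\epsilon^{-5+4/p})$. Short visits therefore attain the mean-square exponent exactly when $p\le4$. Table 2 compares our bounds with what follows from (1.2) and $\mathcal G_p\le n^{1/2-1/p}\mathcal G_2$.

**Table 2.** *Factor multiplying $nL\Delta\sigma_v^2/\epsilon^4$ in $mKT$, up to logarithms. The first row needs neither Assumption 2.3 nor the second condition of Assumption 2.4.*

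| Method | $p=2$ | $p=4$ | $4<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|
| Scaffold-P, from [3] | $1$ | $n$ | $n^{2-4/p}$ | $n^2$ |
| Gate-P (optimal for short visits) | $1$ | $1$ | $r^{1-4/p}$ | $r$ |
| Replay-P (long visits, large population) | $1$ | $1$ | $1$ | $1$ |

**Remark 5.9 (Gradient dissimilarity and special scenarios).** Chen et al. [3] remove $b$ from the mean-square rate. For $p=\infty$, Theorem 5.5 shows that the optimal complexity depends on $b$ through $r$, even under full participation. The effect needs both kinds of variables. The fully personalized model has $r=1$, and in the fully shared model $p$ plays no role.

## 6. Conclusion

Under client sampling, local steps can reduce the total number of gradients by a polynomial factor. For stationarity at every client, the saving appears when one visit is long enough to train a personal model, up to logarithms. With shorter visits, the mean-square exponent extends to the fourth moment and no further.

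Several questions remain open. Full participation can simulate sampling, so Theorem 5.5 gives $mKT\ge cmrS(\epsilon)$ for $p=\infty$ and every $K$. A large ratio $n/m$ is thus needed for the full saving, but we have not shown that our population condition is the weakest possible. For finite $p$, we have not determined the complexity throughout the range between $K_p^-$ and $K^+$. Finally, Replay-P sends up to $O(N)$ past iterates to a sampled client, and our bounds do not charge for message size.

## Appendix A. Proofs

**Proof of Lemma 2.5.** Split the estimates into $\Lambda$ equal groups. By Chebyshev's inequality, each group mean is within $\tau/12$ of $g$ with probability at least $7/8$. By Hoeffding's inequality, more than half of them are, except with probability at most $e^{-\Lambda/4}$.

Let $\hat g$ be any group mean within $\tau/6$ of more than half of the group means, or $0$ if there is none. On the event above such a mean exists, and any such mean is within $\tau/4$ of $g$.

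An accurate pass gives $\|g\|\le\tau$. An accurate move has $\langle g,\hat g/\|\hat g\|\rangle>\tau/2$. By smoothness, the function falls by at least $\tau^2/(4L)-\tau^2/(8L)$. $\square$

**Proof of Lemma 5.1.** Put $p_j=\psi(x_j)$, and consider independent trials with success probabilities $p_j$. Then $a_s$ is the probability that the first failure occurs at $s$, so $a_s\ge0$ and $\sum_sa_s\le1$.

Let $A=\sum_s\beta_sa_s$ with constants $|\beta_s|\le1$. This function is multilinear in the $p_j$. Its derivative in $p_l$ is $\prod_{t<l}p_t$ times a function of $(p_t)_{t>l}$ bounded by $2$. Hence, for $j<l$,

$$
|\partial_{p_l}A|\le2\prod_{t<l}p_t,\qquad|\partial_{p_j}\partial_{p_l}A|\le2\prod_{t<l,\,t\ne j}p_t .
$$

Since $1-\psi$ is nonnegative with Lipschitz derivative, $\psi'^2\le C(1-\psi)$. Therefore $\|\nabla_xA\|^2\le C\sum_la_l\le C$.

The off-diagonal part of $\nabla_x^2A$ has squared Frobenius norm at most

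$$
C\sum_{j<l}(1-p_j)(1-p_l)\prod_{t<l,\,t\ne j}p_t\le C,
$$

because each summand is the probability that the first two failures occur at $j$ and $l$. The diagonal entries $\psi''(x_l)\partial_{p_l}A$ are bounded. Thus $\|\nabla_x^2A\|\le C$.

Choosing the $\beta_s$ to be signs shows that $\sum_s|\partial_ea_s|\le C$ and $\sum_s|\partial_e^2a_s|\le C$, at every point and for every unit vector $e$. The product rule completes the proof. $\square$

**Proof of Lemma 5.3.** If $\|y\|\le2$, the vector equals $\beta w$.

If $2<\|y\|\le5$, then $\zeta(\|y\|)\ge2$, so $|\langle w,y/\|y\|\rangle|<1/2$. The component of the vector orthogonal to $y$ has norm at least $|\beta|\cdot\frac25\cdot\frac{\sqrt3}2\ge|\beta|/3$.

If $\|y\|>5$, then $\pi_w$ has zero radial derivative, and the radial component is $\|y\|-4>1$. $\square$

**Proof of Lemma 5.4.** In each block, an answer is a scalar partial derivative times $\nabla\pi_w(y)$, plus a term independent of the directions. Define a modified oracle that omits the first term for every direction still hidden after the call. Run the algorithm with this oracle.

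Fix a direction $w$ and condition on all the others. Before its release, the transcript depends on $w$ only through inner products with the queried blocks. Count the output as a last query, so there are at most $Q'=mKT+1$ queries.

Let $e_1,e_2,\dots$ be the Gram–Schmidt vectors of the blocks queried while $w$ is hidden. Each $e_l$ is determined by $\langle w,e_1\rangle,\dots,\langle w,e_{l-1}\rangle$. By induction and rotational invariance, given these numbers, the remaining component of $w$ is uniform on a sphere of radius at most $1$ in the orthogonal complement. Thus $\mathbb E\langle w,e_l\rangle^2\le1/(d-l+1)$.

Let $\Pi$ project onto the span of the $e_l$. Then $\mathbb E\|\Pi w\|^2\le Q'/(d-Q')$, and each of these queried blocks satisfies $|\pi_w(y)|\le3\|\Pi w\|$. The probability that the coordinate reaches $\alpha$ in absolute value while hidden is at most $9Q'/(\alpha^2(d-Q'))$.

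For large $d$, a union bound over the directions makes the total probability at most $1/16$. Outside this event every omitted term is zero, by hypothesis. By induction on the calls, the modified and true transcripts coincide, and so do their outputs. $\square$

## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program., 199 (2023).

[2] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program., 184 (2020).

[3] Y. Chen, L. Cao, K. Yuan, and Z. Wen, *Sharper convergence guarantees for federated learning with partial model personalization*, arXiv:2309.17409, 2023.

[4] A. Daniely, A. Gonen, and S. Shalev-Shwartz, *Strongly adaptive online learning*, ICML, 2015.

[5] F. Hanzely, B. Zhao, and M. Kolar, *Personalized federated learning: A unified framework and universal optimization techniques*, Trans. Mach. Learn. Res., 2023.

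[6] D. Hsu and S. Sabato, *Loss minimization and parameter estimation with heavy tails*, J. Mach. Learn. Res., 17 (2016).

[7] S. P. Karimireddy, M. Jaggi, S. Kale, M. Mohri, S. Reddi, S. U. Stich, and A. T. Suresh, *Breaking the centralized barrier for cross-device federated learning*, NeurIPS, 2021.

[8] T. Li, M. Sanjabi, A. Beirami, and V. Smith, *Fair resource allocation in federated learning*, ICLR, 2020.

[9] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, *Communication-efficient learning of deep networks from decentralized data*, AISTATS, 2017.

[10] K. Mishchenko, R. Islamov, E. Gorbunov, and S. Horváth, *Partially personalized federated learning: Breaking the curse of data heterogeneity*, arXiv:2305.18285, 2023.

[11] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, *ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!*, ICML, 2022.

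[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[13] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, *Towards optimal communication complexity in distributed non-convex optimization*, NeurIPS, 2022.

[14] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao, *Federated learning with partial model personalization*, ICML, 2022.

[15] M. Schmidt, N. Le Roux, and F. Bach, *Minimizing finite sums with the stochastic average gradient*, Math. Program., 162 (2017).

[16] K. Singhal, H. Sidahmed, Z. Garrett, S. Wu, K. Rush, and S. Prakash, *Federated reconstruction: Partially local federated learning*, NeurIPS, 2021.

[17] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, *SCAFFOLD under Hessian similarity: Sharp convergence rates*, arXiv:2610.35663, 2026.

[18] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.
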